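# Adversarial Training is Nearly Minimax Optimal for Bounded Hessian Variation under Martingale Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear least squares, an optimal transport adversary that obeys a martingale constraint is known to produce Tikhonov regularization. We study this constraint when the predictor is an arbitrary bounded function and each of $N$ covariate vectors receives a mean-zero perturbation of length at most $r$. The covariates have a density bounded above and below on $[0,1]^d$, the loss is smooth and strongly convex, and the noise is sub-exponential and nondegenerate.

If the target has bounded Hessian variation, then for a suitable $r$ every near-minimizer of the robust training loss has mean squared error $O(N^{-4/(4+d)})$ for $d\le3$ and $O((\log N/N)^{2/d})$ for $d\ge5$. No bound on the model size is needed. For least squares these rates are minimax optimal, and for $d=4$ our rate is optimal up to a factor $\log N$.

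Every linear smoother, including kernel ridge regression, is polynomially slower in the worst case. So is adversarial training without the martingale constraint, when $d\ge3$ and the permitted density ratio is large enough. At every radius between $N^{-1/d}/3$ and a small constant, its worst-case error is at least of order $(\log N/N)^{1/d}$, even for a linear target. In this setting, for $d\ge5$, the martingale constraint squares the rate.

## 1 Introduction

Distributionally robust optimization (DRO) is often explained as a form of regularization. An adversary who transports the data penalizes the gradient of the loss [2, 3], and adversarial training [4] penalizes a nonlocal total variation [5]. Li, Lin, Blanchet and Nguyen [1] added a martingale constraint, under which the perturbation of each data point has mean zero. For linear predictors and quadratic loss they obtained exactly Tikhonov regularization. They then relaxed the constraint and applied it to neural networks, where it performed well in experiments. They asked whether their model improves on both Tikhonov regularization and conventional DRO, and left open how to select its radius and tolerance.

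In a fixed regular parametric problem there is little room for improvement, because a vanishing amount of robustness cannot beat empirical optimization at first order [6]; see also [7, 8]. Large networks are at the other extreme. We therefore study unrestricted predictors, for which the adversary is the only source of regularization.

*Why should a mean-zero adversary prevent overfitting?* Take the loss $\frac12(y-f(x))^2$ and a smooth $f$. By Taylor expansion, the worst mean-zero perturbation of length at most $r$ adds
$$
\tfrac{r^2}{2}\,\lambda_{\max}^+\big(\nabla f\nabla f^\top-(y-f)\nabla^2f\big)+o(r^2)
$$
to the loss, where $\lambda^+_{\max}$ is the positive part of the top eigenvalue. The first term is the Tikhonov penalty of [1]. The second vanishes for linear models. It also averages out under ordinary noise injection [9], since the residual has mean zero at the target. An adversary, however, sees the sign of the residual and turns this term into an $L^1$ penalty on the Hessian. We make this mechanism rigorous for arbitrary measurable predictors, at radii down to a logarithmic factor above the spacing of the data.

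The link between martingale transport and second derivatives appears in sensitivity analysis [10, 11] and in the Hessian duality of Bołbotowski and Bouchitté [12]. Existing risk bounds for adversarially trained networks, such as [13], use the capacity of the network class.

Explicit total variation penalties are also well understood. They are known to attain minimax rates that linear smoothers miss [14, 15, 16, 17]. The closest result is that of Sadhanala, Wang, Hu and Tibshirani [17] on trend filtering for lattice data. Their penalty appears in our proof, and their theory has the same transition at $d=4$. Our multiscale noise estimate and minimax constructions follow standard methods from this literature. To our knowledge, it is new that an adversary alone attains these rates, and that removing the martingale constraint loses them.

Our contributions are the following. The upper bounds hold under Assumption 3.1, and the lower bounds are for least squares.

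- We bound the error of every bounded predictor by its excess robust training loss plus an explicit remainder (Theorem 3.3). No complexity term for the model appears.
- With a tolerance $\epsilon\le r^2$ and an explicit radius, this gives the minimax rate for bounded Hessian variation, up to $\log N$ when $d=4$. For $d\ge5$, one radius is minimax optimal for all $L^1$-smoothness orders in $(0,2]$ (Corollary 3.4 and Theorem 4.1).
- With the quadratic transport budget of [1] and bounded noise, the same method is minimax optimal for targets with Lipschitz gradient when $d\le3$ (Theorem 3.6).
- Linear smoothers are polynomially slower in every dimension. Conventional adversarial training is polynomially slower for $d\ge3$, in the range of radii and models given in Theorem 4.2.

## 2 Preliminaries

Let $(X_i,Y_i)_{i\le N}$ be independent copies of $(X,Y)$, with $X\in\Omega=[0,1]^d$. Let $\mathcal F$ be the set of all Borel functions $f:\mathbb R^d\to[-1,1]$.

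**Definition 2.1 (Martingale adversarial loss).** For $0\le\epsilon\le r$, let $\mathcal K(r,\epsilon)$ be the set of probability measures on $\{|\Delta|\le r\}$ whose mean has norm at most $\epsilon$. Define
$$
\mathcal L_{r,\epsilon}(f)=\frac1N\sum_{i=1}^N\ \sup_{\kappa\in\mathcal K(r,\epsilon)}\int\ell\big(f(X_i+\Delta),Y_i\big)\,\kappa(d\Delta).
$$
Define $\mathcal Q_{\rho,\epsilon}(f)$ as the supremum of $\frac1N\sum_i\int\ell(f(X_i+\Delta),Y_i)\,\kappa_i(d\Delta)$ over probability measures $\kappa_i$ on $\mathbb R^d$ with
$$
\frac1N\sum_i\int|\Delta|^2\,d\kappa_i\le\rho,\qquad\Big|\int\Delta\,d\kappa_i\Big|\le\epsilon\quad\text{for all }i.
$$

The functional $\mathcal Q_{\rho,\epsilon}$ is the perturbed martingale model of [1], with the labels held fixed. The functional $\mathcal L_{r,\epsilon}$ is the same model with $\rho=r^2$ and infinite transport cost beyond distance $r$. Thus $\mathcal L_{r,r}$ is conventional adversarial training, and $\mathcal Q_{\rho,\infty}$ is conventional Wasserstein DRO.

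For the loss $\frac12(y-\beta^\top x)^2$, both $\mathcal L_{r,0}$ and $\mathcal Q_{r^2,0}$ add exactly $\frac12r^2|\beta|^2$ to the empirical risk. This is the Tikhonov equivalence of [1], with worst case $\Delta=\pm r\beta/|\beta|$.

**Definition 2.2 (Second-order variation).** For $f\in\mathcal F$, let
$$
\omega(f,t)=\sup_{|h|\le t}\int_{\mathbb R^d}|f(x+h)-2f(x)+f(x-h)|\,dx .
$$
We say that $f$ has *bounded Hessian variation* if $\omega(f,t)=O(t^2)$.

This holds when the distributional Hessian is a finite measure. After a smooth cutoff and scaling, it covers $C^2$ functions, convex functions on $\mathbb R^d$ and ReLU networks. Indicators of sets of finite perimeter satisfy $\omega(f,t)=O(t)$.

Our main tool is a small family of martingale perturbations. Given $r\le1$, let $m=2^J$ be the least power of two such that $s=1/(m-1)\le r/(3\sqrt d)$. Then $s\ge r/(7\sqrt d)$. Put
$$
G=\{0,s,\dots,1\}^d,\qquad Q_v=v+[-s/2,s/2)^d,\qquad\varphi_v(x)=\prod_{j=1}^d\big(1-|x_j-v_j|/s\big)_+ .
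$$
On $\Omega$ we have $\sum_{v\in G}\varphi_v(x)=1$ and $\sum_{v\in G}\varphi_v(x)\,v=x$.

**Definition 2.3 (Lattice kernels).** A lattice kernel at $x\in\Omega$ is the law of the total displacement in the following three steps.

1. Move to $v\in G$ with probability $\varphi_v(x)$.
2. With probability $1/2$, stay. Otherwise draw $j$ uniformly from $\{1,\dots,d\}$. According to a rule fixed for each pair $(v,j)$, either stay or move to $v\pm se_j$ with equal probabilities. This move is allowed only if both points lie in $G$.
3. Move to a uniform point in the cube $Q_{v'}$ of the current vertex $v'$.

Each step has conditional mean zero, and the total length is at most $3\sqrt d\,s$. Hence lattice kernels belong to $\mathcal K(r,0)$. The first step is the mean-preserving rounding used in dual quantization [18].

**Notation.** We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $P_N$ for the sample average, and $\ell'$ for the derivative of the loss in its first argument. Unless stated otherwise, $c,C>0$ depend only on $d$ and the constant $K$ below. A *near-minimizer* is any measurable estimator whose objective is within $1/N$ of the infimum.

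## 3 Statistical Guarantees

**Assumption 3.1.** There are $K\ge3$ and $f^*\in\mathcal F$ such that the following hold.

(i) $X$ has a density on $\Omega$ with values in $[1/K,K]$.

(ii) For all $y$ and all $t,u\in[-1,1]$,
$$
K^{-1}(t-u)^2\le\ell(t,y)-\ell(u,y)-\ell'(u,y)(t-u)\le K(t-u)^2 .
$$

(iii) The noise $\xi=-\ell'(f^*(X),Y)$ satisfies
$$
\mathbb E[\xi\mid X]=0,\qquad\mathbb E[|\xi|\mid X]\ge1/K,\qquad\mathbb E[e^{|\xi|/K}\mid X]\le2 .
$$

The law of $(X,Y)$ determines $f^*$ only on $\Omega$, and any extension may be used. For $0<\alpha\le2$, let $\mathcal P_\alpha$ be the set of laws that satisfy Assumption 3.1 with $\omega(f^*,t)\le Kt^\alpha$ for all $t>0$.

**Example 3.2 (Least squares and logistic regression).** For $\ell(t,y)=\frac12(y-t)^2$, the target is the regression function and $\xi=Y-f^*(X)$. The lower bound on $\mathbb E[|\xi|\mid X]$ can be enforced by adding independent random signs to the responses. For $\ell(t,y)=\log(1+e^{-yt})$ with $y=\pm1$, conditions (ii) and (iii) hold with $K=11$ whenever the log-odds $f^*$ lie in $[-1,1]$.

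### 3.1 Martingale Constraints with Bounded Perturbations

Let $\mathcal G$ be $\mathcal F$, or any subclass that approximates each continuous member of $\mathcal F$ uniformly on compact sets. One example is the class of ReLU networks of arbitrary size with clipped output.

**Theorem 3.3 (Oracle inequality).** Under Assumption 3.1 there are $A,C$, depending only on $d$ and $K$, with the following property. Let $N\ge2$ and $0\le\epsilon\le r\le1$, and suppose that
$$
Nr^d\ge A\log N\quad(d\ne4),\qquad Nr^4\ge A\log^3N\quad(d=4).\tag{3.1}
$$
Put $\omega=\omega(f^*,r)$ and
$$
V=\begin{cases}N^{-1}+(Nr^d)^{-4/(4-d)},&d\le3,\\ N^{-1},&d\ge4.\end{cases}
$$
Then there is a random variable $Z\ge0$ such that, simultaneously for all $f\in\mathcal G$,
$$
\|f-f^*\|^2\le C\Big(\mathcal L_{r,\epsilon}(f)-\inf_{\mathcal G}\mathcal L_{r,\epsilon}\Big)+Z,
\qquad
\mathbb EZ\le C\Big(\omega+\frac\epsilon r\sqrt\omega+V\Big).
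$$

*Outline of proof.* Near each vertex there are observations with positive noise and observations with negative noise. Whatever the sign of a second difference of the prediction error, one of the two groups increases the loss by moving in step 2. This produces an $L^1$ penalty on second differences, and the penalty absorbs the noise at all fine scales. A smoothed version of $f^*$ pays only $O(\omega+\epsilon\sqrt\omega/r)$. The full proof is in Appendices B and C.

**Corollary 3.4 (Choice of radius and tolerance).** Let $N$ be large, let $\epsilon\le r_N^2$, and take
$$
r_N=\begin{cases}N^{-2/(4+d)},&d\le3,\\(A\log^3N/N)^{1/4},&d=4,\\(A\log N/N)^{1/d},&d\ge5.\end{cases}
$$
Every near-minimizer $\hat f$ of $\mathcal L_{r_N,\epsilon}$ over $\mathcal G$ satisfies
$$
\sup_{\mathcal P_2}\mathbb E\|\hat f-f^*\|^2\le Cr_N^2 .
$$
If $d\ge5$, the same estimator satisfies $\sup_{\mathcal P_\alpha}\mathbb E\|\hat f-f^*\|^2\le Cr_N^\alpha$ for every $\alpha\in(0,2]$.

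*Proof.* Condition (3.1) holds and $V\le Cr_N^2$. On $\mathcal P_\alpha$ we have $\omega\le Kr_N^\alpha$, so $\epsilon\sqrt\omega/r_N\le Cr_N^{1+\alpha/2}\le Cr_N^\alpha$. ∎

**Remark 3.5.** A kernel smoother of bandwidth $r$ has variance of order $1/(Nr^d)$. The term $V$ is much smaller. For $d\ge5$ it is $1/N$ as soon as a typical ball of radius $r$ contains a large multiple of $\log N$ observations.

### 3.2 Martingale Constraints with a Quadratic Budget

A quadratic budget lets the adversary concentrate on the most curved part of the predictor. We therefore assume a pointwise bound on the curvature of the target.

**Theorem 3.6 (Quadratic budget).** Let Assumption 3.1 hold with $|\xi|\le K$. Suppose that $|\nabla f^*|\le K$ and that $\nabla f^*$ is $K$-Lipschitz on $\mathbb R^d$. Let $\rho=r^2\le1$, with $r$ satisfying (3.1), and let $\epsilon\ge0$. Then every near-minimizer of $\mathcal Q_{\rho,\epsilon}$ over $\mathcal F$ satisfies
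$$
\mathbb E\|\hat f-f^*\|^2\le C(\rho+\epsilon+V).
$$
In particular, for $d\le3$ the choice $\rho=N^{-4/(4+d)}$, $\epsilon\le\rho$ gives the rate $N^{-4/(4+d)}$.

## 4 Lower Bounds

In this section the loss is $\frac12(y-t)^2$. An estimator is *linear* if $\hat f(x)=\sum_iw_i(x;X_1,\dots,X_N)Y_i$. This includes Tikhonov regularization in any reproducing kernel Hilbert space, when the tuning does not depend on the responses.

**Theorem 4.1 (Minimax and linear lower bounds).** For large $N$ the following hold, with $c$ also allowed to depend on $\alpha$.

(a) If $d\le3$, every estimator has $\sup_{\mathcal P_2}\mathbb E\|\hat f-f^*\|^2\ge cN^{-4/(4+d)}$. The same bound holds over the class in Theorem 3.6.

(b) If $d\ge4$ and $0<\alpha\le2$, every estimator has $\sup_{\mathcal P_\alpha}\mathbb E\|\hat f-f^*\|^2\ge c(\log N/N)^{\alpha/d}$.

(c) Every linear estimator has $\sup_{\mathcal P_2}\mathbb E\|\hat f-f^*\|^2\ge cN^{-2/(2+d)}$ if $d\ge2$. If $d=1$, the bound is $cN^{-3/4}$.

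Part (a) is classical [19]. Parts (a) and (b) show that Corollary 3.4 is sharp for $d\ne4$, including the logarithm, and sharp up to $\log N$ for $d=4$. The next result shows that the martingale constraint is responsible for this.

**Theorem 4.2 (Conventional adversaries).** Let $d\ge3$. There are positive constants $K_d,N_d,r_d,A',c$, depending only on $d$, such that the following holds for $K\ge K_d$ and $N\ge N_d$.

For every $r\in[N^{-1/d}/3,\,r_d]$ there is a law in $\mathcal P_2$, with $f^*(x)=x_1/4$ on $\Omega$ and $|\xi|=1/2$, under which every near-minimizer of $\mathcal L_{r,r}$ over $\mathcal F$ satisfies
$$
\mathbb E\|\hat f-f^*\|^2\ge c\max\big\{r,\ (\log N/N)^{1/d}\big\}.
$$
If $Nr^d\ge A'\log N$, the same conclusion holds for $\mathcal Q_{r^2,\infty}$.

**Remark 4.3.** When $r<N^{-1/d}/3$, the balls around the data cover less than half of $\Omega$, and $\mathcal L_{r,r}$ does not constrain the predictor elsewhere. For $d\ge5$, Theorem 3.3 with $\epsilon=r=r_N$ gives the matching upper bound $Cr_N$. In the setting of Theorem 4.2, the best worst-case error is therefore of order $(\log N/N)^{1/d}$ without the martingale constraint and $(\log N/N)^{2/d}$ with it.

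## 5 A Finite Convex Program

The guarantee does not require solving the inner problem over all martingales. For $u\in[-1,1]^G$, let $f_u$ equal $u_v$ on $Q_v$ and zero elsewhere. Write $\ell_{i,v}=\ell(u_v,Y_i)$. The largest average loss of $f_u$ over lattice kernels is
$$
\Lambda(u)=\frac1N\sum_{i,v}\varphi_v(X_i)\bigg[\frac{\ell_{i,v}}2+\frac1{2d}\sum_{j=1}^d\max\Big\{\ell_{i,v},\ \frac{\ell_{i,v+se_j}+\ell_{i,v-se_j}}2\Big\}\bigg],
$$
where the second entry of the maximum is omitted if a neighbor is missing. This is a convex function of $O(r^{-d})$ variables, which is $O(N/\log N)$ under (3.1).

**Proposition 5.1.** Under Assumption 3.1 and (3.1), with $r\le1$, every near-minimizer $\hat u$ of $\Lambda$ satisfies $\mathbb E\|f_{\hat u}-f^*\|^2\le C(\omega(f^*,r)+V)$.

## 6 Closing Remarks

Under Assumption 3.1, a bounded martingale adversary is enough to regularize an unrestricted predictor. For bounded Hessian variation it gives the minimax least squares rate, up to a logarithm in dimension four.

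Several questions remain. We do not know the correct logarithm for $d=4$, or whether the quadratic budget is minimax optimal for $d\ge5$. Our constants depend on the dimension, and covariates near a manifold are not covered. The results concern near-global minimizers and do not describe the iterates of gradient-based training.

## A Organization of the Appendix

Appendix B proves a lower bound on the robust loss that holds for all predictors at once. Appendix C deduces Theorems 3.3 and 3.6 and Proposition 5.1. Appendix D proves the results of Section 4. Appendix E contains a smoothing lemma.

## B The Lattice Adversary

Put $n=Nr^d$, so that $Ns^d\asymp n$. On $\mathbb R^G$, use
$$
\langle u,w\rangle=s^d\sum_vu_vw_v,\qquad|u|_p^p=s^d\sum_v|u_v|^p .
$$
The total weight $(ms)^d$ lies in $[1,2^d]$. Define
$$
D_j^1u(v)=u_{v+se_j}-u_v,\qquad D_j^2u(v)=u_{v+se_j}-2u_v+u_{v-se_j},\qquad T_k(u)=s^d\sum_{j,v}|D^k_ju(v)|,
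$$
where only differences with all points in $G$ are included. For a bounded function $g$, let $\bar g_v$ be its average over $Q_v$.

With $\xi^\pm$ the positive and negative parts of $\xi$, put
$$
a_v^\pm=s^{-d}P_N[\xi^\pm\varphi_v(X)],\qquad a=a^+-a^-,\qquad q_v=s^{-d}P_N[\varphi_v(X)].
$$

We use Bernstein's inequality in the following form. Suppose that $|\psi|\le C/\nu$ and that $\psi$ is supported on a set of volume at most $C\nu$. For $\zeta\in\{1,\xi,\xi^+,\xi^-\}$, Assumption 3.1 gives $\mathbb E|\zeta\psi(X)|^p\le p!\,C^p\nu^{1-p}$ for all integers $p\ge2$. Therefore
$$
\mathbb P\big(|P_N[\zeta\psi]-\mathbb E[\zeta\psi]|\ge t\big)\le2\exp\big(-cN\nu\min(t,t^2)\big).\tag{B.1}
$$

We have $\mathbb E[\xi^\pm\mid X]\ge1/(2K)$ and $\int_\Omega\varphi_v\ge2^{-d}s^d$. Thus $a_v^+$, $a_v^-$ and $q_v$ have means at least $2c_0$, where $c_0=2^{-d-2}K^{-2}$. Let
$$
\mathcal E=\{\min(a_v^+,a_v^-,q_v)\ge c_0\text{ for all }v\in G\}.
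$$
If $n\ge A\log N$ with $A$ large, then (B.1) and a union bound over at most $CN$ vertices give $\mathbb P(\mathcal E^c)\le C/N$.

**Lemma B.1 (Noise bound).** Let $\eta\in(0,1]$. Suppose either that $k=2$ and (3.1) holds, or that $k=1$, $d\ge3$ and $n\ge A\log N$. There is a random variable $W\ge0$ such that
$$
|\langle a,u\rangle|\le\eta\,T_k(u)+W|u|_2\qquad\text{for all }u\in\mathbb R^G .
$$
It satisfies $\mathbb EW^2\le CV$ if $k=2$, and $\mathbb EW^2\le C/N$ if $k=1$. Here $A$ and $C$ may also depend on $\eta$.

*Proof.* **Projections.** For $1\le l\le J$, divide $G$ into blocks with $2^l$ consecutive points in each direction. Let $\Pi_l$ be the orthogonal projection onto the functions that, on each block, are affine in each coordinate separately. Then $\Pi_1=I$, and the ranges decrease with $l$.

On a one-dimensional block of $M$ points with centered positions $t$, the projection has entries
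$$
M^{-1}\big(1+12tt'/(M^2-1)\big),
$$
which are bounded in absolute value by $4/M$. Hence it has $\ell^1$ norm at most $4$, and the entries of $\Pi_l$ are bounded by $4^d2^{-ld}$.

A sequence on $M$ consecutive points is within $\ell^1$ distance $M^k\sum|D^ku|$ of its discrete Taylor polynomial of degree $k-1$. Since $\Pi_l$ is a product of one-dimensional projections, telescoping over the coordinates gives $|u-\Pi_lu|_1\le C2^{kl}T_k(u)$. Consequently, for some $C_1\ge1$,
$$
|(\Pi_l-\Pi_{l+1})u|_1\le C_12^{kl}T_k(u).
$$

**Decomposition.** Choose $L\in\{1,\dots,J\}$ and weights $w_l>0$ with $\sum_{l<L}w_l\le1$. Put
$$
\tau_l=\eta w_l2^{-kl}/C_1\le1,\qquad h_l=(|\Pi_la|-\tau_l)_+ ,
$$
where $h_l$ is defined entrywise. We have
$$
\langle a,u\rangle=\langle\Pi_La,u\rangle+\sum_{l<L}\big\langle\Pi_la,(\Pi_l-\Pi_{l+1})u\big\rangle .
$$
Use $|\Pi_la|\le\tau_l+h_l$, and note that $\Pi_l-\Pi_{l+1}$ is an orthogonal projection. This proves the required inequality with
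$$
W=|\Pi_La|_2+\sum_{l<L}|h_l|_2 .
$$

**Moments.** Each entry of $\Pi_la$ has mean zero and has the form in (B.1), with $\nu=(2^ls)^d$. Put $n_l=N(2^ls)^d\asymp n2^{ld}$. Integrating the tail bound gives
$$
\mathbb E|\Pi_la|_2^2\le C/n_l,\qquad\mathbb E|h_l|_2^2\le Cn_l^{-1}e^{-cn_l\tau_l^2},\qquad n_l\tau_l^2\ge c\,n\,w_l^2\,2^{l(d-2k)} .
$$
Also $J\le C\log N$ and $n_J\ge N$. There are three cases.

- If $d>2k$, take $L=J$ and $w_l=2^{-l/2}/3$. Then $n_l\tau_l^2\ge cA\log N$. For large $A$, Minkowski's inequality gives $\mathbb EW^2\le C/N$.
- If $d=4$ and $k=2$, take $L=J$ and $w_l=1/J$. Then $n_l\tau_l^2\ge cn/J^2\ge cA\log N$, and the same conclusion follows.
- If $d\le3$ and $k=2$, let $L\le J$ be the largest integer with $2^{L(4-d)}\le n$. Take $w_l=2^{-(L-l)/4}/6$. Then $n_l\tau_l^2\ge c2^{(L-l)/2}$, so
$$
(\mathbb EW^2)^{1/2}\le Cn_L^{-1/2}\Big(1+\sum_{i\ge1}2^{id/2}e^{-c2^{i/2}}\Big)\le Cn_L^{-1/2}.
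$$
Either $L=J$ and $n_L\ge N$, or $n_L\ge cn^{4/(4-d)}$. In both situations $1/n_L\le CV$. ∎

Write $\mathcal L_0=P_N[\ell(f^*(X),Y)]$. Until the end of Appendix C, $W$ is the variable of Lemma B.1 with $k=2$ and $\eta=c_0/(4d)$.

**Proposition B.2 (Uniform lower bound).** Assume (3.1). Let $f^\circ\in\mathcal F$ and $R:\Omega\to[0,\infty)$ satisfy, for all $x\in\Omega$ and $\kappa\in\mathcal K(r,0)$,
$$
\Big|\int\big(f^\circ(x+\Delta)-f^*(x)\big)d\kappa\Big|\le R(x),\qquad\int\big(f^\circ(x+\Delta)-f^*(x)\big)^2d\kappa\le4R(x).\tag{B.2}
$$
On $\mathcal E$, for every $f\in\mathcal F$ there are lattice kernels $\kappa_i$ at $X_i$ such that
$$
\frac1N\sum_i\int\ell\big(f(X_i+\Delta),Y_i\big)\,d\kappa_i\ge\mathcal L_0+c\|f-f^\circ\|^2-CW^2-P_N\big[(|\xi|+4)R(X)\big].
$$

*Proof.* Put $g=f-f^\circ$. For $z=X_i+\Delta$, write $\delta=f^\circ(z)-f^*(X_i)$. Assumption 3.1(ii) and the inequality $(g+\delta)^2\ge g^2/2-\delta^2$ give
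$$
\ell(f(z),Y_i)-\ell(f^*(X_i),Y_i)\ge-\xi_ig(z)+\frac{g(z)^2}{2K}-\xi_i\delta-\frac{\delta^2}K .
$$
By (B.2), the last two terms contribute at least $-P_N[(|\xi|+4)R]$ under any lattice kernels.

For observation $i$, choose to move at $(v,j)$ exactly when the move is allowed and $\xi_iD_j^2\bar g(v)<0$. Given that step 1 ends at $v$, the mean of $-\xi_ig(z)$ is
$$
-\xi_i\bar g_v+\frac1{4d}\sum_j\big(\xi_iD^2_j\bar g(v)\big)^- .
$$
Multiply by $\varphi_v(X_i)/N$ and sum over $i$ and $v$. On $\mathcal E$ the result is
$$
-\langle a,\bar g\rangle+\frac{s^d}{4d}\sum_{j,v}\Big(a_v^+\big(D_j^2\bar g(v)\big)^-+a_v^-\big(D_j^2\bar g(v)\big)^+\Big)
\ \ge\ -\langle a,\bar g\rangle+\frac{c_0}{4d}T_2(\bar g)\ \ge\ -W|\bar g|_2 .
$$

Let $I=\int_{\bigcup_vQ_v}g^2$. Then $I\ge\|g\|^2$, and $I\ge|\bar g|_2^2$ by Jensen's inequality. Step 2 stays with probability at least $1/2$, and $q_v\ge c_0$. Hence the term $g^2/(2K)$ contributes at least $c_0I/(4K)$. Finally,
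$$
\frac{c_0}{4K}I-W\sqrt I\ge cI-CW^2 .\qquad∎
$$

## C Proof Details of the Statistical Guarantees

**Proof of Theorem 3.3.** We may assume $\omega<\infty$. Take $f_r$ and $R$ from Lemma E.1. They satisfy (B.2) for every $\kappa\in\mathcal K(r,\epsilon)$. The upper bound in Assumption 3.1(ii) therefore gives
$$
\mathcal L_{r,\epsilon}(f_r)\le\mathcal L_0+P_N\big[(|\xi|+4K)R\big].\tag{C.1}
$$
Since $f_r$ is continuous, $\inf_{\mathcal G}\mathcal L_{r,\epsilon}\le\mathcal L_{r,\epsilon}(f_r)$. Combining (C.1) with Proposition B.2, we obtain on $\mathcal E$
$$
c\|f-f_r\|^2\le\mathcal L_{r,\epsilon}(f)-\inf_{\mathcal G}\mathcal L_{r,\epsilon}+CW^2+2P_N\big[(|\xi|+4K)R\big].
$$
Moreover $\|f_r-f^*\|^2\le\omega$, and $\|f-f^*\|^2\le4$ always. We may therefore take
$$
Z=C\Big(W^2+P_N\big[(|\xi|+4K)R\big]+\omega+\mathbf 1_{\mathcal E^c}\Big).
$$
The bound on $\mathbb EZ$ follows from Lemmas B.1 and E.1, since $\mathbb E[|\xi|\mid X]\le K$ and the density of $X$ is at most $K$. ∎

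**Proof of Theorem 3.6.** Lattice kernels are feasible for $\mathcal Q_{r^2,\epsilon}$. Apply Proposition B.2 with $f^\circ=f^*$ and $R=K^2r^2$. On $\mathcal E$,
$$
\mathcal Q_{\rho,\epsilon}(f)\ge\mathcal L_0+c\|f-f^*\|^2-CW^2-C\rho .
$$
For all $\Delta\in\mathbb R^d$, the bounds on $\xi$ and $\nabla f^*$ give
$$
\ell(f^*(X_i+\Delta),Y_i)\le\ell(f^*(X_i),Y_i)-\xi_i\nabla f^*(X_i)^\top\Delta+C|\Delta|^2 .
$$
Thus $\mathcal Q_{\rho,\epsilon}(f^*)\le\mathcal L_0+C(\epsilon+\rho)$. Combine the two estimates and take expectations, using $\mathbb P(\mathcal E^c)\le C/N$. ∎

**Proof of Proposition 5.1.** Proposition B.2 uses only lattice kernels, so its right side is a lower bound for $\Lambda(u)$ when $f=f_u$. Let $u^\circ$ be the vector of cell averages of $f_r$. Convexity of the loss gives $\Lambda(u^\circ)\le\mathcal L_{r,0}(f_r)$. Now use (C.1) and conclude as in Theorem 3.3. ∎

## D Proof Details of the Lower Bounds

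### D.1 Proof of Theorem 4.1

Let $X$ be uniform, and let $Y\in\{-1,1\}$ have conditional mean $f(X)$, where $|f|\le1/2$. Assumption 3.1 holds, $|\xi|\le3/2$, and $\operatorname{Var}(Y\mid X)\ge3/4$. The Kullback–Leibler divergence between the sample laws for $f$ and $f'$ is at most $\frac43N\|f-f'\|^2$.

Let $1/b$ and $M\le b^{-d}$ be powers of two. Divide $\Omega$ into cubes $S$ of side $b$, and divide these cubes into groups of $M$. Fix a nonzero smooth function $0\le\psi\le1$ with compact support in $(0,1)^d$, and let $\psi_S$ be its rescaling to $S$.

Independently in each group, choose one cube uniformly and give it a uniform sign $z_S=\pm1$. Put $z_S=0$ for the other cubes. For $0<\gamma\le1/2$, let $f=\gamma\sum_Sz_S\psi_S$. Summing over the active cubes gives
$$
\omega(f,t)\le C\frac\gamma M\min(1,t^2/b^2)\le C\frac\gamma M(t/b)^\alpha .
$$
So these laws belong to $\mathcal P_\alpha$ when $\gamma\le cMb^\alpha$.

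(a) Take $M=1$, $b\asymp N^{-1/(4+d)}$ and $\gamma=cb^2$. These functions also satisfy the hypotheses of Theorem 3.6. Changing one sign costs divergence at most $CN\gamma^2b^d$, which is a small constant. Assouad's lemma [19] gives risk at least $c\gamma^2\asymp N^{-4/(4+d)}$.

(b) Take $b\asymp(\log N/N)^{1/d}$, $M\asymp b^{-\alpha}$, and a small constant $\gamma$. Fix a group, and reveal all signs and the locations in all other groups. The $M$ remaining hypotheses each have divergence at most $2N\gamma^2b^d\le\frac14\log M$ from the law with this bump removed.

By Fano's inequality, any rule misidentifies the active cube with probability at least $1/2$ for large $N$. Applying this to the hypothesis closest to $\hat f$ shows that the expected squared error on the group is at least $c\gamma^2b^d$. Summing over the $b^{-d}/M$ groups gives $c\gamma^2/M\asymp(\log N/N)^{\alpha/d}$.

(c) The $z_S$ are centered and uncorrelated, with variance $1/M$. For a linear estimator, the coefficient $\hat z_S=\int\hat f\psi_S/(\gamma\|\psi_S\|^2)$ has the form $\sum_iu_iY_i$, where $u$ depends only on the covariates. Conditionally on the covariates,
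$$
\mathbb E(\hat z_S-z_S)^2\ge\frac1M\Big(\gamma\sum_iu_i\psi_S(X_i)-1\Big)^2+\frac34|u|^2\ge\frac{3/4}{M+\gamma^2\sum_i\psi_S(X_i)^2}.
$$
Jensen's and Bessel's inequalities give risk at least $c\gamma^2/(M+N\gamma^2b^d)$.

For $d\ge2$, take $M=b^{-2}$, $b\asymp N^{-1/(2+d)}$ and a small constant $\gamma$. For $d=1$, take $M=1/b$, $b\asymp N^{-1/4}$ and $\gamma=cb$. These choices give the stated bounds. ∎

### D.2 Proof of Theorem 4.2

Let $Y=X_1/4+\xi$, where $X_1$ here denotes the first coordinate of $X$ and $\xi=\pm1/2$ is an independent uniform sign. Extend $f^*(x)=x_1/4$ smoothly with compact support and values in $[-1,1]$. In this proof, $c$ and $C$ depend only on $d$. Dependence on the parameter $\theta$ below is marked by a subscript.

**Case 1: $Nr^d\ge A'\log N$.** Let $\theta,c_1\in(0,1)$ be small constants, to be chosen. Take $b\in[\frac12\sqrt{c_1r},\sqrt{c_1r}]$ with $1/b$ an integer. Decreasing $r_d$ makes $s/b$ as small as needed.

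Call the sets $\{x:jb\le x_1\le(j+\frac12)b\}\cap\Omega$, for $0\le j<1/b$, the *dense stripes*. Give $X$ density $2-\theta$ on these stripes and density $\theta$ elsewhere in $\Omega$. Let $\mathcal J$ denote either $\mathcal L_{r,r}$ or $\mathcal Q_{r^2,\infty}$. We show that a near-minimizer is almost flat across each dense stripe.

*A staircase has small robust loss.* Choose a smooth nondecreasing function $f^\circ$ of $x_1$ that is zero for $x_1\le0$, equals $1/4$ for $x_1\ge1$, is constant on each dense stripe, and rises by $b/4$ across each intervening stripe. We can arrange that
$$
|f^\circ-f^*|\le b\ \text{ on }\Omega,\qquad|\nabla f^\circ|\le C,\qquad|\nabla^2f^\circ|\le C/b .
$$
Both adversaries have mean squared displacement at most $r^2$. Taylor's formula and the Cauchy–Schwarz inequality give
$$
\mathcal J(f^\circ)\le\mathcal L_0-P_N[\xi(f^\circ-f^*)]+r\big(P_N|\nabla f^\circ|^2\big)^{1/2}+C(b^2+r^2/b).\tag{D.1}
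$$
The gradient vanishes on the dense stripes, so $\mathbb E(P_N|\nabla f^\circ|^2)^{1/2}\le C\sqrt\theta$.

*Variation on the dense stripes is expensive.* For any $f\in\mathcal F$,
$$
\ell(f(z),Y_i)\ge\ell(f^*(X_i),Y_i)-\xi_i\big(f(z)-f^*(X_i)\big).
$$
Use Definition 2.3 with step 2 replaced as follows. Draw one of the $2d$ neighbors $v'$ uniformly, and move there if $v'\in G$ and $\xi_i(\bar f_{v'}-\bar f_v)<0$. The displacement is still at most $r$, so this strategy is feasible for both adversaries. It gives
$$
\mathcal J(f)\ge\mathcal L_0+P_N[\xi f^*]-\langle a,\bar f\rangle+\frac{s^d}{2d}\sum_{j,v}\min(a_v^+,a_v^-)\,|D_j^1\bar f(v)| .
$$

Choose $A'\ge1$ large in terms of $d$ and $\theta$. By (B.1), with probability at least $1-C_\theta/N$, we have $\min(a_v^+,a_v^-)\ge c\theta$ at every vertex and $\min(a_v^+,a_v^-)\ge c$ at every vertex of a dense stripe.

Let $T_*(\bar f)$ be the part of $T_1(\bar f)$ coming from edges in direction $e_1$ inside dense stripes. On this event, the last sum is at least $c\theta T_1(\bar f)+cT_*(\bar f)$. Apply Lemma B.1 with $k=1$ and $\eta=c\theta$, enlarging $A'$ if necessary. We get
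$$
\mathcal J(f)\ge\mathcal L_0+P_N[\xi f^*]+cT_*(\bar f)-CW,\qquad\mathbb EW\le C_\theta N^{-1/2}.\tag{D.2}
$$

Let $u$ be the vector of cell averages of a near-minimizer $\hat f$. Always $T_*(u)\le C$, and $\mathbb E|P_N[\xi f^\circ]|\le N^{-1/2}$. Hence (D.1) and (D.2) imply
$$
\mathbb ET_*(u)\le C\big(r\sqrt\theta+c_1r+r^2/b\big)+C_\theta N^{-1/2}.\tag{D.3}
$$

*A flat predictor is inaccurate.* Consider the vertices in the interior of $\Omega$ that lie in one dense stripe and on one line in direction $e_1$. They form a run of $M$ consecutive points, with $b/(4s)\le M\le b/s$.

On this run, the sequence $v_1/4$ has $\ell^1$ distance at least $cM^2s$ from every constant sequence. The sequence $u$ has $\ell^1$ distance at most $M\sum|D_1^1u|$ from its first value. There are $(m-2)^{d-1}/b$ runs. Summing over them and using Jensen's inequality on each cube gives
$$
\int_\Omega|\hat f-f^*|\ge b\big(c-T_*(u)/s\big).
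$$

Choose $\theta$ and $c_1$ small, then $r_d$ small, and then $N_d$ large. Since $s\asymp r$ and $r\ge N^{-1/d}\gg N^{-1/2}$, inequality (D.3) makes $\mathbb ET_*(u)/s$ smaller than half of the last constant $c$. Therefore
$$
\mathbb E\|\hat f-f^*\|^2\ge cb^2\ge cr .
$$

**Case 2: $3^{-d}\le Nr^d<A'\log N$.** Here we treat only $\mathcal L_{r,r}$. Put $K'=4^{d+1}dA'$. Give $X$ density $1/K'$ on $\{x_1\le1/2\}$ and density $2-1/K'$ on the rest of $\Omega$.

Call an observation *isolated* if it lies in $[\frac18,\frac38]\times[\frac18,\frac78]^{d-1}$ and no other observation is within distance $2r$. For large $N$, given its position in this box, an observation is isolated with probability at least
$$
\big(1-(4r)^d/K'\big)^N\ge\exp\big(-2\cdot4^dNr^d/K'\big)\ge N^{-1/(2d)}.
$$
The number $I$ of isolated observations therefore satisfies $\mathbb EI\ge cN^{1-1/(2d)}$.

For an isolated observation, replacing the predictor by $Y_i$ on $B(X_i,r)$ makes its robust loss zero and changes no other term. A near-minimizer must therefore satisfy
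$$
\sum_{i\text{ isolated}}\ \sup_{z\in B(X_i,r)}\ell(\hat f(z),Y_i)\le1 .
$$
On each such ball, $|Y_i-f^*(z)|\ge1/4$, so $(\hat f(z)-f^*(z))^2\ge1/32-2\ell(\hat f(z),Y_i)$. The balls are disjoint and lie in $\Omega$. Hence
$$
\mathbb E\|\hat f-f^*\|^2\ge|B(0,r)|\,\big(\mathbb EI/32-2\big)\ge cN^{-1/(2d)} .
$$
For large $N$ this exceeds the claimed bound.

The constants $\theta$, $A'$ and $K'$ depend only on $d$. Both designs therefore belong to $\mathcal P_2$ once $K\ge K_d$. ∎

## E A Useful Technical Lemma

**Lemma E.1 (Smoothing).** Let $f^*\in\mathcal F$, $0\le\epsilon\le r$ and $\omega=\omega(f^*,r)<\infty$. There are a smooth $f_r\in\mathcal F$ and a function $R\ge0$ such that (B.2) holds with $f^\circ=f_r$ for all $\kappa\in\mathcal K(r,\epsilon)$, and
$$
\|f_r-f^*\|^2\le\omega,\qquad\int_\Omega R\le C\Big(\omega+\frac\epsilon r\sqrt\omega\Big).
$$

*Proof.* Let $\chi$ be a smooth even probability density supported in $B(0,1/2)$, and let $\chi_r=r^{-d}\chi(\cdot/r)$. Put $u=\chi_r*f^*$ and $f_r=\chi_r*u$. Evenness gives $\int|f_r-f^*|\le\omega/2$. Since $|f_r-f^*|\le2$, the first bound follows.

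The kernel $\nabla^2\chi_r$ is even and has integral zero. Therefore
$$
\nabla^2u(z)=\frac12\int\big[f^*(z+h)-2f^*(z)+f^*(z-h)\big]\nabla^2\chi_r(h)\,dh,
$$
and $\int|\nabla^2u|\le C\omega/r^2$.

Next, consider a sequence $(p_j)_{j\in\mathbb Z}$ with $|p_j|\le1$ and absolutely summable second differences. Its first differences have limits at both ends, and these limits are zero because the sequence is bounded. Summation by parts gives
$$
\sum_j(p_{j+1}-p_j)^2\le\sum_j|p_{j+1}-2p_j+p_{j-1}| .
$$
Apply this to $p_j=f^*(x+jh)$, and integrate over the slab $\{x:0\le x^\top h<|h|^2\}$. We obtain
$$
\int|f^*(x+h)-f^*(x)|^2\,dx\le\omega\qquad\text{for }|h|\le r .
$$
Since $\nabla\chi_r$ has integral zero, Minkowski's inequality gives $\int|\nabla u|^2\le C\omega/r^2$.

For $k=1,2$, put $H_k(x)=\sup_{B(x,r)}|\nabla^kf_r|$. From $f_r=\chi_r*u$ we have
$$
H_k(x)\le Cr^{-d}\int_{B(x,2r)}|\nabla^ku| .
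$$
Hence $\int H_2+\int H_1^2\le C\omega/r^2$. Set
$$
R=|f_r-f^*|+\epsilon H_1+r^2H_2+r^2H_1^2 .
$$
Taylor's formula gives the first inequality in (B.2). The second follows from
$$
\big(f_r(x+\Delta)-f^*(x)\big)^2\le2r^2H_1(x)^2+4|f_r(x)-f^*(x)| .
$$
Finally, the Cauchy–Schwarz inequality gives $\int_\Omega H_1\le C\sqrt\omega/r$, which proves the bound on $\int_\Omega R$. ∎
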